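# Prediction error and the cost of adaptive sampling for Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Adaptive samplers for Bayesian variable selection can replace the conditional probabilities of the Gibbs sampler by cheap predictions, but they still evaluate the marginal likelihood whenever a change of model is proposed. We ask how many evaluations are really needed, treating all other computation as free. For any Metropolis-Hastings algorithm on a finite state space, we show that the proposal chain can be run for about \(1/H\) steps, up to a logarithmic factor, and then corrected with one evaluation. Here \(H\) is an upper quantile of the mean squared rejection probability at the current state. For bounded functions, the asymptotic variance is at most that of the original chain thinned by the same amount, apart from small multiplicative and additive errors. For variable selection, suppose that outside a set of small posterior probability each predicted log odds is correct to within one, and a weighted sum of the squared errors is at most \(D\ge1\). Then, up to logarithmic factors, \(D\) evaluations do the work of a Gibbs sweep, and in the worst case no algorithm can manage with fewer. If the Gibbs sampler mixes rapidly, a pilot run of polynomial length finds such predictions whenever a given linear class contains ones with a sufficiently small exceptional set. For regression with a Gaussian random design, \(k\) variables, \(n\) observations and data drawn from the prior, linear prediction lowers the count per sweep from order \(k\) to order \(1+k^3/n^2\), up to logarithmic factors, when \(\log n\le k\le n/(\log n)^3\). A small least squares error in the conditional probabilities, by contrast, guarantees no saving.

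*Some key words:* Adaptive Markov chain Monte Carlo; Asymptotic variance; Bayesian model selection; Linear prediction; Query complexity; Surrogate transition.

## 1. INTRODUCTION

Most of the effort in Markov chain Monte Carlo simulation for Bayesian variable selection usually goes into computing marginal likelihoods. With \(k\) candidate variables, a model is a vector \(\gamma\in\{0,1\}^k\) of inclusion indicators, and the target distribution is
\[
\pi(\gamma)=p(\gamma\mid y)\propto p(\gamma)p(y\mid\gamma).
\]
One sweep of the Gibbs sampler evaluates the right hand side \(k\) times. Kohn, Smith and Chan (2001) observed that nothing need be evaluated when the proposed value of an indicator equals its current value. Nott and Kohn (2005) made this idea adaptive. They predict each full conditional probability by a linear function of the other indicators, fitted to earlier output, and use the prediction as a Metropolis-Hastings proposal. In their examples the efficiency per sweep is close to that of the Gibbs sampler, and the cost is one evaluation for each proposed change.

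That cost does not vanish as the predictions improve. Even perfect predictions are checked at every change of model. It is natural to ask how many evaluations are needed to retain both the exact stationary distribution and the efficiency of the Gibbs sampler, and how this number depends on the quality of the predictions.

Later work on variable selection has addressed other questions. Yang, Wainwright and Jordan (2016) and Zhou et al. (2022) bound mixing times under conditions that concentrate the posterior on one model, and the informed sampler of the latter paper makes order \(k\) evaluations per iteration. Griffin, Łatuszyński and Steel (2021) change many indicators at once using learned marginal probabilities, with an analysis of efficiency for product targets. Anari et al. (2022) use marginal probabilities to reduce the number of candidate variables when the target is entropically independent.

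The alternative that we study is to take many cheap steps and correct once. This device is not new. When the cheap steps are reversible for an approximate posterior it is the surrogate transition method of Liu (2001); see also Christen and Fox (2005), and Lykkegaard et al. (2023) for paths of random length. Acceptance ratios for general paths are used by Nilmeier et al. (2011), Sun et al. (2022) and Liang, Livingstone and Griffin (2022). Less is known about efficiency. Sherlock and Lee (2022) give conditions under which delayed acceptance preserves the existence of a spectral gap, and Sherlock, Thiery and Golightly (2021) obtain a diffusion limit. Kutri and Scheichl (2026), who work with densities on Euclidean space, note the absence of earlier explicit mixing bounds for surrogate transitions. In our problem there is a further difficulty, since separately fitted conditional probabilities generally belong to no joint distribution.

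The purpose of this paper is to identify the number of evaluations needed, up to logarithmic factors in the worst case. The main result, Theorem 1, applies to every Metropolis-Hastings algorithm on a finite state space whose moves can be proposed in both directions. It shows that the necessary frequency of correction is governed by the *square* of the rejection probability, averaged over proposals and controlled outside a small set of states. It requires no approximate posterior and no bound on individual acceptance ratios. To our knowledge no guarantee of this generality has been given before.

The paper is organized as follows. Section 2 defines cost and efficiency. Section 3 gives the general results, applies them to predicted conditional probabilities and describes the adaptation. Section 4 treats Gaussian regression and gives two families of targets that yield lower bounds for all algorithms. Section 5 contains some discussion, and proofs are in the appendices.

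## 2. MEASURES OF COST AND EFFICIENCY

Let \(\pi\) be a positive distribution on a finite set \(\mathcal Z\), known up to a constant. An *evaluation* is a computation of the unnormalized probability of one state. We measure cost by the number of evaluations, with the value at the current state kept in store.

Write \(\langle f,g\rangle=\sum_z\pi(z)f(z)g(z)\), and write \(\mathrm{var}(f)\) for the variance under \(\pi\). The Dirichlet form of a \(\pi\)-reversible transition matrix \(K\) is
\[
\mathcal E(g,K)=\langle g,(I-K)g\rangle=\tfrac12\sum_{z,z'}\pi(z)K(z,z')\{g(z)-g(z')\}^2 .
\]
Its spectral gap is the largest \(\lambda\) such that \(\mathcal E(g,K)\ge\lambda\,\mathrm{var}(g)\) for all \(g\). If the gap is positive, the average of \(f\) over \(N\) iterations has variance asymptotic to \(v(f,K)/N\), where for centred \(f\)
\[
v(f,K)=2\langle f,(I-K)^{-1}f\rangle-\mathrm{var}(f).
\]
The ratio \(v(f,K)/\mathrm{var}(f)\) is the inefficiency factor reported by Nott and Kohn (2005). Each sampler that we propose makes at most one evaluation per iteration, so \(v\) measures precision for a given cost.

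## 3. METROPOLIS-HASTINGS ALGORITHMS WITH INFREQUENT CORRECTION

### 3.1 Standard schemes and path proposals

Let \(Q\) be a transition matrix with \(Q(z,z')>0\) exactly when \(Q(z',z)>0\). The Metropolis-Hastings chain \(P\) proposes from \(Q\) and accepts with probability
\[
\alpha(z,z')=\min\left\{1,\frac{\pi(z')Q(z',z)}{\pi(z)Q(z,z')}\right\}.
\]
Define the mean squared rejection probability at \(z\) by
\[
h(z)=\sum_{z'}Q(z,z')\{1-\alpha(z,z')\}^2 .
\]
Let \(P_t=\exp\{-t(I-P)\}\). This is the chain \(P\) thinned by a Poisson number of steps with mean \(t\).

The *path sampler* \(K_t\) moves from \(z_0\) as follows.

1. Generate \(M\) from the Poisson distribution with mean \(t\).
2. For \(i=1,\ldots,M\), generate \(z_i\) from \(Q(z_{i-1},\cdot)\).
3. Move to \(z_M\) with probability
\[
\min\left\{1,\ \frac{\pi(z_M)}{\pi(z_0)}\prod_{i=1}^M\frac{Q(z_i,z_{i-1})}{Q(z_{i-1},z_i)}\right\}, \tag{1}
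\]
and otherwise remain at \(z_0\).

Only \(z_M\) is evaluated. The chain \(K_t\) is \(\pi\)-reversible for every \(Q\) and \(t\), as we verify in Appendix A.

### 3.2 Efficiency of the path sampler

**Theorem 1:**

Let \(0<\eta\le1\), \(0<\delta\le 1/e\) and \(H>0\). Suppose that
\[
\pi\{z:h(z)>H\}\le\delta H,\qquad 0<t\le\frac{\eta^2}{8H\log(1/\delta)}. \tag{2}
\]
Then for every \(g:\mathcal Z\to[0,1]\),
\[
\mathcal E(g,K_t)\ge e^{-\eta}\{\mathcal E(g,P_t)-2\delta\}.
\]

**Proof:** See Appendix A.

Theorem 1 allows \(K_t\) to be slow on a set of very small probability. An occasional ordinary step limits the effect of such a set, and leads to a comparison of asymptotic variances.

**Theorem 2:**

Suppose that the conditions of Theorem 1 hold with \(\eta<1\), and that \(P\) has spectral gap \(\lambda>0\). Let \(K=(1-\eta)K_t+\eta P\). Then for every \(f:\mathcal Z\to[0,1]\),
\[
v(f,K)+\mathrm{var}(f)\le\frac{e^\eta}{1-\eta}\{v(f,P_t)+\mathrm{var}(f)\}+\frac{4\delta}{\eta^2\lambda^2}.
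\]
Moreover \(v(f,P_t)\le\{v(f,P)+\mathrm{var}(f)\}/t+\mathrm{var}(f)\).

**Proof:** See Appendix A.

Thus one evaluation does the work of \(t\) ordinary iterations, until \(t\) is so large that successive values of \(f\) are nearly uncorrelated. The additive term is negligible when \(\delta\) is a suitable power of \(\eta\lambda\), and the permitted value of \(t\) depends only logarithmically on \(\delta\).

Suppose, for instance, that every proposal is accepted with probability at least \(1-\epsilon\). Then we may take \(H=\epsilon^2\), and \(t\) may be of order \(\epsilon^{-2}/\log(1/\delta)\). The ordinary algorithm may reject many proposals in that time, so the theorem is not explained by the two algorithms following the same proposals. Large errors are also allowed. A proposal that is almost sure to be rejected contributes to \(h\) at most its probability under \(Q\).

The proof compares the proposed path with the path of the Metropolis-Hastings chain in continuous time. Chewi et al. (2021) use a comparison with an ideal reversible process in their analysis of the Langevin algorithm. With our choice of reference process, the log likelihood ratio only jumps upwards. Its lower tail is therefore Gaussian, however large the jumps, and only the lower tail can reduce efficiency.

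### 3.3 Schemes for variable selection

Now let \(\mathcal Z=\{0,1\}^k\). Write \(p_j(\gamma)=\pi(\gamma_j=1\mid\gamma_{\ne j})\), and let \(G\) be the Gibbs update of one uniformly chosen indicator. We call \(k\) such updates a sweep. The probability that an update of \(\gamma_j\) changes it is \(a_j(\gamma)=|\gamma_j-p_j(\gamma)|\).

Let \(q_j(\gamma)\in(0,1)\) be any prediction of \(p_j(\gamma)\) that depends only on \(\gamma_{\ne j}\). The proposal \(Q\) chooses \(j\) uniformly and sets \(\gamma_j=1\) with probability \(q_j\). For truncated best linear predictors, \(P\) is the random scan version of the sampler of Nott and Kohn (2005), with its parameters held fixed. In the product in (1), each inclusion contributes \((1-q_j)/q_j\), each deletion contributes \(q_j/(1-q_j)\), and other steps contribute 1.

Write \(u_j=\mathrm{logit}\,q_j-\mathrm{logit}\,p_j\). For \(D\ge1\), we call the predictions \((D,\epsilon)\)-*accurate* if, with probability at least \(1-\epsilon\) under \(\pi\),
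\[
\max_j|u_j(\gamma)|\le1,\qquad\sum_{j=1}^k a_j(\gamma)u_j(\gamma)^2\le D. \tag{3}
\]

**Theorem 3:**

Let \(G\) have spectral gap \(\lambda\), let \(0<\delta\le1/e\), and suppose that the predictions are \((D,\delta/k)\)-accurate. Put
\[
t=\frac{k}{22D\log(1/\delta)},\qquad K=\tfrac12(K_t+G).
\]
Then for every \(f:\{0,1\}^k\to[0,1]\),
\[
v(f,K)\le660\,D\log(1/\delta)\,\frac{v(f,G)}{k}+10\,\mathrm{var}(f)+\frac{9\delta}{\lambda^2}. \tag{4}
\]

**Proof:** See Appendix A.

The quantity \(v(f,G)/k\) is the asymptotic variance of the Gibbs sampler per sweep. For an inclusion indicator it is at least \(\mathrm{var}(f)\), by Jensen's inequality and the bound \(\mathcal E(f,G)\le\mathrm{var}(f)/k\). The first term of (4) then dominates the second, and order \(D\log(1/\delta)\) evaluations replace a sweep.

Where (3) holds, checking every proposed change uses evaluations at a rate of order \(\sum_ja_j\) per sweep. Theorem 3 replaces this sum by an upper quantile of \(\sum_ja_ju_j^2\). Each change is charged only its squared prediction error.

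### 3.4 Adaptive choice of the predictions

Consider predictions of the form \(\mathrm{logit}\,q_j=\theta^T\phi_j(\gamma_{\ne j})\), with given features \(\phi_j\) and \(\theta\in\mathbb R^r\). A separate linear predictor for each indicator gives \(r=k^2\). For fixed \(\gamma\) and \(D\), the values of \(\theta\) satisfying (3) form a closed convex set. This suggests the following scheme.

1. Obtain pilot draws \(\gamma^{(1)},\ldots,\gamma^{(J)}\), and compute \(p_1,\ldots,p_k\) at each.
2. Find the least \(\hat D\in\{1,\ldots,k\}\) for which some \(\theta\) satisfies (3) at every pilot draw. Let \(\hat\theta\) be the solution of least Euclidean norm.
3. Run the sampler of Theorem 3 with \(\hat\theta\) and \(\hat D\). If step 2 has no solution, run \(G\).

Whatever the pilot draws, the chain in step 3 has stationary distribution \(\pi\).

**Theorem 4:**

Let \(\epsilon,\zeta\in(0,1)\), and suppose that the pilot consists of \(J\ge k(r+1)/(\epsilon\zeta)\) independent draws from \(\pi\). Suppose also that some \(\theta\) gives \((D^*,\zeta/J)\)-accurate predictions, where \(D^*\in\{1,\ldots,k\}\). Then with probability at least \(1-2\zeta\), step 2 has a solution, \(\hat D\le D^*\), and \(\hat\theta\) gives \((\hat D,\epsilon)\)-accurate predictions.

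**Proof:** See Appendix A.

This is an application of the scenario method of Calafiore and Campi (2005). With \(\epsilon=\delta/k\), it gives (4) with \(D=D^*\), although \(D^*\) is unknown.

In practice each pilot draw can be replaced by the end of a separate run of \(\lceil\lambda^{-1}\log\{J/(\zeta\pi_{\min})\}\rceil\) Gibbs updates, where \(\pi_{\min}=\min_\gamma\pi(\gamma)\). Since \(G\) is nonnegative definite, the total variation error after \(m\) updates is at most \((1-\lambda)^m/\pi_{\min}\). The failure probability therefore increases by at most \(\zeta\). The cost of the pilot is polynomial in \(k\), \(r\), \(1/\lambda\), \(1/\delta\), \(1/\zeta\) and \(\log(1/\pi_{\min})\), and does not depend on the length of the main run.

## 4. EXAMPLES

### 4.1 Example: Gaussian regression with many uncertain variables

Let \(X\) be an \(n\times k\) matrix of independent \(N(0,1/n)\) entries, and let \(y=X\beta+\varepsilon\) with \(\varepsilon\sim N(0,I)\). The pairs \((\gamma_j,\beta_j)\) are independent, with \(\mathrm{pr}(\gamma_j=1)=w\). We have \(\beta_j=0\) if \(\gamma_j=0\), and \(\beta_j\sim N(0,\tau^2)\) otherwise. The data are generated from this model, and \(\pi\) is the posterior distribution of \(\gamma\). The coefficients are comparable to their standard errors, so that many indicators remain in doubt.

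**Theorem 5:**

Fix \(w\in(0,1)\), \(\tau>0\), \(A>0\) and an integer \(d\ge0\). There is a constant \(C\) such that, for all large \(n\) and \(\log n\le k\le n/(\log n)^3\), the following hold with probability at least \(1-n^{-A}\) over \((X,y)\).

(i) The spectral gap of \(G\) is at least \(1/(2k)\).

(ii) There are \((D,n^{-A})\)-accurate predictions whose logits are polynomials in \(\gamma\) of degree at most \(d\), where
\[
D=1+C\,\frac{k^{d+2}}{n^{d+1}}(\log n)^2 .
\]

(iii) With posterior probability at least \(1-n^{-A}\), \(\sum_ja_j(\gamma)\ge k/C\).

**Proof:** See Appendix B.

Apply Theorems 3 and 4 with all monomials of degree at most \(d\) as features, so that \(r\le k^{d+1}\). Take \(\delta=n^{-3}\), \(\zeta=1/n\), \(J=n^{d+8}\) and \(A=d+9\). With probability tending to one, the adaptive sampler satisfies
\[
v(f,K)\le C'D\log n\;\mathrm{var}(f)+36/n
\]
for every \(f\) with values in \([0,1]\), where \(C'\) is an absolute constant.

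By (iii), a scheme that changes indicators at the rate of the Gibbs sampler, and checks each change, makes order \(k\) evaluations per sweep. With \(d=1\) the path sampler needs order \(1+k^3/n^2\), up to logarithmic factors. The count is polylogarithmic for \(k\le n^{1/2}\) with constant predictions, for \(k\le n^{2/3}\) with linear predictions, and for \(k\le n^{(d+1)/(d+2)}\) with degree \(d\).

### 4.2 Example: Targets for which no algorithm does much better

We now allow any randomized algorithm that makes at most \(T\) evaluations, at states of its choice, and returns a probability distribution \(\nu\) on \(\{0,1\}^k\). It may adapt in any way, use importance weights, or put mass on states that it has not evaluated. We say that it has *effective sample size* \(s\) for \(\pi\) if
\[
E\{\nu(f)-\pi(f)\}^2\le1/s\quad\text{for every }f:\{0,1\}^k\to[0,1], \tag{5}
\]
where \(\nu(f)\) and \(\pi(f)\) denote expectations of \(f\).

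Let \(\mathcal C(k,D)\) be the class of positive unnormalized targets for which \(G\) has spectral gap at least \(1/(3k)\) and the predictions \(q_j=1/2\) are \((D,0)\)-accurate.

**Theorem 6:**

There are absolute constants \(c,C,k_0>0\) with the following property. Let \(k\ge k_0\), \(1\le D\le k\) and \(k^2\le s\le2^k\). The least \(T\) for which some algorithm has effective sample size \(s\) throughout \(\mathcal C(k,D)\) satisfies
\[
\frac{c\,sD}{(\log s)^2}\le T\le C\,sD\log k .
\]

**Proof:** See Appendix B.

The upper bound is attained by the sampler of Theorem 3, including a burn in period. For \(s\) polynomial in \(k\), the two bounds differ by a factor of order \((\log k)^3\).

### 4.3 Example: A small least squares error is not enough

Best linear prediction minimizes \(\sum_jE_\pi(p_j-q_j)^2\), whereas (3) concerns log odds. The following result shows that the first criterion cannot take the place of the second. Here we allow some states to have probability zero, and \(G\) acts on the support.

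**Theorem 7:**

There are absolute constants \(c,k_0>0\) such that, for \(k\ge k_0\) and \(16\le s\le2^{k/3}\), there are constants \(q_1,\ldots,q_k\) and a class of targets with the following properties. For every target in the class, \(G\) has spectral gap at least \(1/(4k)\), and \(\sum_j\{p_j(\gamma)-q_j\}^2\le\log s\) throughout the support. Any algorithm with effective sample size \(s\) throughout the class has \(T\ge c\,ks\).

**Proof:** See Appendix B.

For these targets the best linear predictors have total mean squared error at most \(\log s\). Nevertheless, no algorithm improves in order on the \(k\) evaluations per effective draw made by the Gibbs sampler.

## 5. DISCUSSION AND CONCLUSIONS

We have shown that accurate predictions of the conditional probabilities can remove most marginal likelihood evaluations without changing the stationary distribution. When the predicted log odds are correct to within one outside a small set, the remaining cost per sweep is at most their weighted squared error, up to logarithmic factors and a minimum of one evaluation. In the worst case this cannot be improved. The criterion is convex in the coefficients of a linear predictor, and so it can be optimized during a pilot run.

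The results have several limitations. They concern bounded functions and random scans, and the variance bounds include an additive term. They require an upper quantile of the error, with an exceptional probability that is polynomially small in the spectral gap. Theorem 3 applies to predictors computed from a running covariance matrix whenever these are accurate in the sense of (3). In Section 4.1, however, we have proved accuracy only for predictors on the logit scale.

Finally, we have counted evaluations and not arithmetic operations. In the conjugate Gaussian model a neighbouring marginal likelihood can be found by a cheap update, so Theorem 5 is not a claim about running time. The count matters most when each marginal likelihood needs a separate numerical integration or optimization. Nott and Kohn (2005) identified such non-Gaussian problems as the most promising application of adaptation. Theorems 1 to 4 apply to them without change whenever the target can be evaluated deterministically.

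## APPENDIX A

*Proof of Theorem 1.* A path \(\omega\) consists of times \(0<t_1<\cdots<t_M<t\) and states \(z_0,\ldots,z_M\) with \(Q(z_{i-1},z_i)>0\). Consecutive states may be equal. Let \(Z_u\) be the state at time \(u\), and let \(\omega^*\) be the path reversed in time. Write \(Q_i=Q(z_{i-1},z_i)\) and \(\alpha_i=\alpha(z_{i-1},z_i)\). Densities are taken with respect to counting measure for \(M\) and the states, and Lebesgue measure for the times.

Start from \(\pi\) and make proposals at the times of a unit rate Poisson process. The proposed path has density
\[
m(\omega)=\pi(z_0)e^{-t}\prod_iQ_i,
\]
and (1) equals \(\min\{1,m(\omega^*)/m(\omega)\}\). Accepted paths therefore have density \(\min\{m(\omega),m(\omega^*)\}\). This is invariant under reversal, so \(K_t\) is reversible.

For \(\kappa\ge0\), consider the process started from \(\pi\) that jumps from \(z\) to \(z'\) at rate \(Q(z,z')\alpha(z,z')^{1+\kappa}\). Its path density is
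\[
m_\kappa(\omega)=\pi(z_0)\prod_iQ_i\alpha_i^{1+\kappa}\,\exp\left\{-\int_0^t\sum_{z'}Q(Z_u,z')\alpha(Z_u,z')^{1+\kappa}\,du\right\}.
\]
Let \(\mathrm{pr}\) and \(E\) refer to \(m_0\). Under \(m_0\) the process is stationary with generator \(P-I\), and detailed balance gives \(m_0(\omega^*)=m_0(\omega)\). Put \(U=m/m_0\) and \(U^*(\omega)=U(\omega^*)\). Then \(U\) and \(U^*\) have the same distribution, and
\[
\mathcal E(g,K_t)=\tfrac12E\left[\min(U,U^*)\{g(Z_t)-g(Z_0)\}^2\right]. \tag{A1}
\]

We bound the lower tail of \(U\). Suppressing the arguments \((Z_u,z')\), we have
\[
U=\prod_i\alpha_i^{-1}\exp\left\{-\int_0^t\sum_{z'}Q\,(1-\alpha)\,du\right\},
\]
and hence
\[
\frac{m_\kappa}{m_0}=U^{-\kappa}\exp\left[-\int_0^t\sum_{z'}Q\,\{\alpha^{1+\kappa}-1+(1+\kappa)(1-\alpha)\}\,du\right].
\]
For \(\kappa\ge1\), Taylor's theorem about \(\alpha=1\) bounds the expression in braces by \(\kappa(1+\kappa)(1-\alpha)^2/2\le\kappa^2(1-\alpha)^2\). Since \(E(m_\kappa/m_0)=1\),
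\[
E\left[U^{-\kappa}\exp\left\{-\kappa^2\int_0^th(Z_u)\,du\right\}\right]\le1 .
\]
Take \(\kappa=2\log(1/\delta)/\eta\ge2\). Markov's inequality and (2) give
\[
\mathrm{pr}\left\{U<e^{-\eta},\ \int_0^th(Z_u)\,du\le2tH\right\}\le\exp(-\kappa\eta+2\kappa^2tH)\le\delta .
\]
Since \(h\le1\), the integral exceeds \(2tH\) only if the process spends time greater than \(tH\) in \(\{h>H\}\). By stationarity and (2), this has probability at most \(\delta\). Hence \(\mathrm{pr}\{\min(U,U^*)<e^{-\eta}\}\le4\delta\). Discarding this event in (A1), and using \(\{g(Z_t)-g(Z_0)\}^2\le1\), proves the theorem. ∎

The next two proofs use the variational comparison of Caracciolo, Pelissetto and Sokal (1990), with an additive error of the kind found in weak Poincaré inequalities (Andrieu et al., 2022). Centre \(f\), so that its values lie in an interval of length one. For a reversible \(K\) and real \(N>0\), put
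\[
S_N(K)=\langle f,\{I+N(I-K)\}^{-1}f\rangle=\max_g\{2\langle f,g\rangle-\langle g,g\rangle-N\mathcal E(g,K)\}.
\]
When \(K\) has a positive gap, write \(W(K)=v(f,K)+\mathrm{var}(f)\), and note that \(S_N(K)\le W(K)/(2N)\).

Suppose that \(b\ge1\), and that \(\mathcal E(g,K)\ge b^{-1}\mathcal E(g,K')-\Delta\) whenever the values of \(g\) lie in an interval of length one. The maximizer for \(S_N(K)\) is a convex combination of \(f,Kf,K^2f,\ldots\), so it is such a function. At this maximizer the objective is at most \(2\langle f,g\rangle-b^{-1}\{\langle g,g\rangle+N\mathcal E(g,K')\}+N\Delta\). Therefore
\[
S_N(K)\le bS_N(K')+N\Delta. \tag{A2}
\]

Next, let \(K=(1-\eta)K_t+\eta K'\), where \(K'\) has gap \(\lambda\), and put \(N=(1-\eta)/(\eta\lambda)\). As quadratic forms on centred functions, \(I-K\ge\eta\lambda\{I+N(I-K_t)\}\). Hence
\[
W(K)\le2S_N(K_t)/(\eta\lambda). \tag{A3}
\]

*Proof of Theorem 2.* By Theorem 1 and (A2), \(S_N(K_t)\le e^\eta W(P_t)/(2N)+2N\delta\). Substitution in (A3) gives the first claim. For \(x>0\) we have \((1-e^{-x})^{-1}\le1+1/x\). The spectral theorem then gives \(W(P_t)\le2\,\mathrm{var}(f)+W(P)/t\), which is the second claim. ∎

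*Proof of Theorem 3.* Let \(\gamma\) satisfy (3), and let \(b_j=|\gamma_j-q_j|\) be the probability of proposing a change once \(j\) is chosen. Since \(|u_j|\le1\), both \(b_j/a_j\) and \((1-b_j)/(1-a_j)\) lie in \([1/e,e]\). The Metropolis-Hastings ratio for the change is \(e^{\pm u_j}\), so its rejection probability is at most \(|u_j|\). Thus \(h(\gamma)\le eD/k\). Condition (2) holds with \(H=eD/k\) and \(\eta=1\), and (A2) gives
\[
S_N(K_t)\le eS_N(P_t)+2N\delta .
\]

The inequality \(1-e^{-x}\ge x/(1+x)\) implies that \(\{1+N(1-e^{-x})\}^{-1}\le(1+Nx)^{-1}+1/N\) for \(x\ge0\). Hence
\[
S_N(P_t)\le S_{Nt}(P)+\mathrm{var}(f)/N .
\]

At a state satisfying (3), \(P\) changes \(\gamma_j\) with probability
\[
k^{-1}\min\{b_j,\ a_j(1-b_j)/(1-a_j)\}\ge a_j/(ek).
\]
So \(\mathcal E(g,P)\ge e^{-1}\mathcal E(g,G)-\delta/(2k)\) whenever the values of \(g\) lie in an interval of length one. Also \(G\) is an average of orthogonal projections, so that \(v(f,G)\ge\mathrm{var}(f)\) and \(W(G)\le2v(f,G)\). By (A2),
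\[
S_{Nt}(P)\le e\,v(f,G)/(Nt)+Nt\delta/(2k).
\]

Now use (A3) with mixing weight \(1/2\), for which \(N=1/\lambda\). The three bounds give
\[
W(K)\le4e^2v(f,G)/t+4e\,\mathrm{var}(f)+(8+2et/k)\delta/\lambda^2 .
\]
Since \(4e^2<30\), \(4e<11\) and \(t\le k/22\), this proves (4). ∎

*Proof of Theorem 4.* Fix \(D\), and add an independent draw \(\gamma^{(J+1)}\) from \(\pi\). Let \(C_i\subset\mathbb R^r\) be the closed convex set on which (3) holds at \(\gamma^{(i)}\). Call \(i\) *essential* if the other \(J\) sets have a common point, and their common point of least norm lies outside \(C_i\).

At most \(r+1\) indices are essential. If all \(J+1\) sets have empty intersection, Helly's theorem gives at most \(r+1\) of them with empty intersection, and no other index is essential. Otherwise let \(\theta_0\) be their common point of least norm. Apply Helly's theorem to these sets together with the open ball of radius \(\|\theta_0\|\) about zero. It gives at most \(r\) of the \(C_i\) whose intersection misses the ball, and therefore has \(\theta_0\) as its point of least norm. Again no other index is essential.

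By exchangeability, \(J+1\) is essential with probability at most \((r+1)/(J+1)\). Markov's inequality then bounds by \((r+1)/(J\epsilon)\le\zeta/k\) the probability that the pilot problem for \(D\) is feasible and its least norm solution fails to be \((D,\epsilon)\)-accurate. We sum this over \(D=1,\ldots,k\). Finally, the \(\theta\) in the hypothesis satisfies (3) with \(D=D^*\) at all \(J\) pilot draws, with probability at least \(1-\zeta\). ∎

## APPENDIX B

*Proof of Theorem 5.* Constants \(C\) depend only on \(w,\tau,A,d\), and may change from line to line. Write \(x_j\) for the columns of \(X\), and put \(R=X^TX-I\). With probability at least \(1-2e^{-x^2/2}\), the singular values of \(X\) lie within \((k^{1/2}+x)/n^{1/2}\) of one (Davidson and Szarek, 2001). Since \(k\ge\log n\), this result and chi-squared and normal tail bounds show that, with probability at least \(1-n^{-2A-2}\),
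\[
\|R\|\le\rho,\quad\|\beta\|+\|X^T\varepsilon\|\le Ck^{1/2},\quad\|\varepsilon\|\le Cn^{1/2},\quad\max_j|\beta_j|\le C(\log n)^{1/2}, \tag{B1}
\]
where \(\rho=C(k/n)^{1/2}\to0\).

For (i) we use the decomposition of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) applied to sparse regression. Fix data with \(\|R\|\le\rho\). Put \(\Lambda=\rho I-R\), so that \(0\le\Lambda\le2\rho I\), and augment the posterior by \(\xi\mid\beta,\gamma\sim N(\Lambda^{1/2}\beta,I)\).

Given \(\xi\), the pairs \((\gamma_j,\beta_j)\) are independent. Put \(\sigma^2=(\tau^{-2}+1+\rho)^{-1}\), and let \(x\) be the \(j\)th entry of \(X^Ty+\Lambda^{1/2}\xi\). Then \(\beta_j\) is either \(N(\sigma^2x,\sigma^2)\) or zero, with odds \(w\sigma e^{\sigma^2x^2/2}/\{(1-w)\tau\}\). Its variance is therefore bounded by a constant \(V\), uniformly in \(x\).

The negative log density of \(\xi\) has Hessian
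\[
I-\Lambda^{1/2}\mathrm{cov}(\beta\mid\xi)\Lambda^{1/2}\ge(1-2\rho V)I .
\]
For \(f=f(\gamma)\), the gradient of \(E(f\mid\xi)\) is \(\Lambda^{1/2}\mathrm{cov}(\beta,f\mid\xi)\), whose squared norm is at most \(2\rho V\,\mathrm{var}(f\mid\xi)\). The inequality of Brascamp and Lieb (1976) bounds the variance of a function of \(\xi\) by \((1-2\rho V)^{-1}\) times its mean squared gradient. It follows that \(\mathrm{var}(f)\le(1-2\rho V)^{-1}E\,\mathrm{var}(f\mid\xi)\). By the Efron-Stein inequality, applied given \(\xi\),
\[
E\,\mathrm{var}(f\mid\xi)\le\sum_jE\,\mathrm{var}(f\mid\gamma_{\ne j},\xi)\le\sum_jE\,\mathrm{var}(f\mid\gamma_{\ne j})=k\,\mathcal E(f,G).
\]
This proves (i), since \(2\rho V\le1/2\) for large \(n\).

For (ii), fix \(j\) and let \(\tilde X\) consist of the columns \(x_l\) with \(l\ne j\) and \(\gamma_l=1\). Put \(c=\tau^2/(1+\tau^2)\), \(M_0=I\), and
\[
M_i=\tilde X(\tilde X^T\tilde X-I)^{i-1}\tilde X^T\qquad(i\ge1).
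\]
The entries of \(M_i\) are polynomials of degree at most \(i\) in \(\gamma_{\ne j}\). When \(\|R\|<1\), the Woodbury identity gives \((I+\tau^2\tilde X\tilde X^T)^{-1}=\sum_i(-c)^iM_i\). Define
\[
F_1(z)=\sum_{i\ge0}(-cz)^ix_j^TM_iy,\qquad F_2(z)=\sum_{i\ge0}(-cz)^ix_j^TM_ix_j,
\]
\[
F(z)=\mathrm{logit}\,w-\tfrac12\log\{1+\tau^2F_2(z)\}+\frac{\tau^2F_1(z)^2}{2\{1+\tau^2F_2(z)\}} .
\]
The rank one update formula for a normal density gives \(F(1)=\mathrm{logit}\,p_j\). We take \(\mathrm{logit}\,q_j\) to be the sum of the coefficients of \(z^0,\ldots,z^d\) in the Taylor series of \(F\). This is a polynomial of degree at most \(d\) in \(\gamma_{\ne j}\), with coefficients depending only on \((X,y)\).

We bound its error under the joint distribution of \((X,\gamma,\beta,\varepsilon)\). Put \(y_0=y-\beta_jx_j\). Since \(x_j\) is independent of \(M_iy_0\),
\[
x_j^TM_iy=n^{-1/2}\|M_iy_0\|\,N_{ij}+\beta_jx_j^TM_ix_j,
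\]
where \(N_{ij}\) is standard normal. A union bound gives \(|N_{ij}|\le C2^i(\log n)^{1/2}\) for all \(i\) and \(j\), with probability at least \(1-n^{-2A-2}\). On (B1) we also have
\[
n^{-1/2}\|M_iy_0\|\le C\rho^i\quad(i\ge0),\qquad|x_j^Tx_j-1|\le\rho,\qquad|x_j^TM_ix_j|\le\rho^{i+1}\quad(i\ge1).
\]
On both events, for \(|z|\le1/(4\rho)\), it follows that \(|F_1(z)|\le C(\log n)^{1/2}\) and \(|F_2(z)-1|\le2\rho\). So \(F\) is analytic on this disc and bounded there by \(C\log n\). Cauchy's estimates give
\[
\max_j|u_j|\le C(k/n)^{(d+1)/2}\log n. \tag{B2}
\]
The right hand side tends to zero, so (B2) implies (3) with the stated \(D\).

On the same events \(\|X^Ty\|^2\le Ck\), so that \(|F(0)|\le C\) for at least half of the indices \(j\). By the case \(d=0\) of (B2), we have \(a_j\ge1/C\) for these indices.

Thus (B2) and the bound in (iii) hold together with joint probability at least \(1-2n^{-2A-2}\). Both depend only on \((X,y,\gamma)\), and the conditional distribution of \(\gamma\) given \((X,y)\) is \(\pi\). By Markov's inequality, their posterior probability of failure exceeds \(n^{-A}\) with probability at most \(2n^{-A-2}\). Adding the probability that \(\|R\|>\rho\) completes the proof. ∎

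The two lower bounds use the following consequence of (5). If \(\nu_b\) and \(\pi_b\) are the vectors of marginal probabilities for a fixed block of indicators, then
\[
E\|\nu_b-\pi_b\|^2\le4/s. \tag{B3}
\]
To see this, apply (5) to \((1+g)/2\), where \(g\) assigns a sign to each value of the block, and average over independent uniform signs.

*Proof of Theorem 6.* For the upper bound, take \(\delta=k^{-2}\) in Theorem 3. Since \(v(f,G)\le6k\,\mathrm{var}(f)\), we obtain \(W(K)\le CD\log k\). By the spectral theorem, a stationary average over \(N\) iterations has variance at most \(W(K)/N\). The probabilities of neighbouring states differ by a factor of at most \(e\), so \(\pi_{\min}\ge(2e)^{-k}\). Hence \(Ck^2\le Cs\) Gibbs updates bring any initial distribution within total variation distance \(1/(2s)\) of \(\pi\). The empirical distribution of a further \(CsD\log k\) iterations of \(K\) then satisfies (5).

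For the lower bound, put
\[
B=\lceil\log_2s\rceil,\quad M=\lfloor k/B\rfloor,\quad L=(12\log s)^{1/2},\quad\sigma=(D/k)^{1/2}/(2L).
\]
Choose \(M\) disjoint blocks \(\gamma_{[1]},\ldots,\gamma_{[M]}\) of \(B\) indicators each. Let \(\xi=\{\xi_b(x):1\le b\le M,\ x\in\{0,1\}^B\}\) have independent standard normal entries, and take the unnormalized target
\[
\exp\Big\{\sigma\sum_b\xi_b(\gamma_{[b]})\Big\}.
\]
Let \(\Xi\) be the event that every entry of \(\xi\) is at most \(L\) in absolute value. There are at most \(2ks\) entries, so \(\mathrm{pr}(\Xi^c)\le s^{-4}\). The Cauchy-Schwarz inequality then gives \(E(\max|\xi|;\Xi^c)\le1/s\).

On \(\Xi\) we have \(|\mathrm{logit}\,p_j|\le(D/k)^{1/2}\), so that (3) holds everywhere. The blocks are independent, and within a block any two probabilities differ by a factor of at most \(e\). Apply the Efron-Stein inequality across blocks, and compare each block with the uniform distribution. This gives \(\mathrm{var}(f)\le e\sum_jE_\pi\mathrm{var}(f\mid\gamma_{\ne j})\), so the target belongs to \(\mathcal C(k,D)\).

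Consider an algorithm that satisfies (5) on this class. On other inputs we let it stop within its budget and return any probability distribution. Expectations below are over both \(\xi\) and the algorithm. On \(\Xi\) we have \(\|\pi_b\|^2\le e/s\), so (B3) gives \(E\|\nu_b\|^2\le15/s\). Gaussian integration by parts gives
\[
E(\pi_b^T\xi_b)=\sigma(1-E\|\pi_b\|^2).
\]
Applying (5) on \(\Xi\) to \((\xi_b+L)/(2L)\) gives
\[
E|(\nu_b-\pi_b)^T\xi_b|\le2Ls^{-1/2}+2/s .
\]
Since \(\sigma\ge s^{-1/4}/(2L)\), it follows that \(E(\nu_b^T\xi_b)\ge\sigma/2\) for \(k\ge k_0\).

Each evaluation reveals one linear function of \(\xi\), chosen using the earlier answers. By induction, the conditional distribution of \(\xi\), given the answers and the algorithm's random numbers, is normal. Its covariance is the projection on the orthogonal complement of at most \(T\) vectors. The conditional mean \(\hat\xi\) therefore satisfies \(E\|\hat\xi\|^2\le T\). Since \(\nu\) is determined by the conditioning variables,
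\[
M\sigma/2\le E\sum_b\nu_b^T\xi_b=E\sum_b\nu_b^T\hat\xi_b\le(15M/s)^{1/2}T^{1/2}.
\]
As \(M\ge k/(2B)\), we conclude that \(T\ge sD/(480BL^2)\). ∎

*Proof of Theorem 7.* Put \(B=\lceil\log_2s\rceil\) and \(m=k-B\). For large \(k\) we have \(m\ge\max(k/2,16)\). Write \(\gamma=(x,x')\), with \(x\in\{0,1\}^B\) and \(x'\in\{0,1\}^m\), and let \(1_i\) be the \(i\)th unit vector of length \(m\). For a function \(\iota:\{0,1\}^B\to\{1,\ldots,m\}\), give weight one to each of the states \((x,0)\) and \((x,1_{\iota(x)})\). All other states have weight zero.

Take \(q_j=1/2\) for the first \(B\) indicators and \(q_j=0\) for the rest. At any state in the support, only the first \(B\) indicators and the one indexed by \(\iota(x)\) can have nonzero error. The sum of squared errors is thus at most \((B+1)/4\le\log s\).

For the spectral gap, write \(f_0(x)=f(x,0)\) and \(f_1(x)=f(x,1_{\iota(x)})\). With \(x\) uniform,
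\[
\mathrm{var}(f)\le\tfrac32\mathrm{var}(f_0)+E(f_1-f_0)^2\le2^{-B}\sum\{f(\gamma)-f(\gamma')\}^2=4k\,\mathcal E(f,G).
\]
Here the sum is over unordered pairs of neighbouring states in the support, and the second step uses the Efron-Stein inequality for \(f_0\).

Now let the values \(\iota(x)\) be independent and uniform. Call \(x\) *exposed* once the algorithm has evaluated \((x,1_{\iota(x)})\), or has evaluated at least \(m/2\) of the states \((x,1_i)\). While \(x\) is unexposed, \(\iota(x)\) is conditionally uniform on at least \(m/2\) values. Each evaluation therefore causes an exposure of the first kind with probability at most \(2/m\). There are at most \(2T/m\) exposures of the second kind. So the expected number of exposed values is at most \(4T/m\).

The states \((x,1_{\iota(x)})\) have total probability \(1/2\) under \(\pi\), so by (5) their expected mass under \(\nu\) is at least \(1/4\). Unexposed values of \(x\) contribute at most \(2/m\le1/8\) to this expectation. By (B3), the marginal distribution of \(x\) under \(\nu\) has expected squared norm at most \(9/s\). By the Cauchy-Schwarz inequality, exposed values contribute at most \((4T/m)^{1/2}(9/s)^{1/2}\). This must be at least \(1/8\), and so \(T\ge ms/2304\). ∎

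## REFERENCES

Anari, N., Dereziński, M., Vuong, T.-D. and Yang, E. (2022). Domain sparsification of discrete distributions using entropic independence. In *Innovations in Theoretical Computer Science*. arXiv:2109.06442.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 3592–3618.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2582–2588.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 25–46.

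Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Statist. Phys.* 60, 1–53.

Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. and Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. In *Proc. 34th Conference on Learning Theory*.

Christen, J. A. and Fox, C. (2005). Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14, 795–810.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. Amsterdam: North-Holland.

Griffin, J. E., Łatuszyński, K. G. and Steel, M. F. J. (2021). In search of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian variable selection with very large p. *Biometrika* 108, 53–69.

Kohn, R., Smith, M. and Chan, D. (2001). Nonparametric regression using linear combinations of basis functions. *Statist. Comput.* 11, 313–322.

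Kutri, R. and Scheichl, R. (2026). Fast-mixing Markov chains without gradients. arXiv:2606.27564.

Liang, X., Livingstone, S. and Griffin, J. (2022). Adaptive random neighbourhood informed Markov chain Monte Carlo for high-dimensional Bayesian variable selection. *Statist. Comput.* 32, 84.

Liu, J. S. (2001). *Monte Carlo Strategies in Scientific Computing*. New York: Springer.

Lykkegaard, M. B., Dodwell, T. J., Fox, C., Mingas, G. and Scheichl, R. (2023). Multilevel delayed acceptance MCMC. *SIAM/ASA J. Uncertain. Quantif.* 11, 1–30.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Nilmeier, J. P., Crooks, G. E., Minh, D. D. L. and Chodera, J. D. (2011). Nonequilibrium candidate Monte Carlo is an efficient tool for equilibrium simulation. *Proc. Nat. Acad. Sci.* 108, E1009–E1018.

Nott, D. J. and Kohn, R. (2005). Adaptive sampling for Bayesian variable selection. *Biometrika* 92, 747–763.

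Sherlock, C. and Lee, A. (2022). Variance bounding of delayed-acceptance kernels. *Methodol. Comput. Appl. Probab.* 24. arXiv:1706.02142.

Sherlock, C., Thiery, A. H. and Golightly, A. (2021). Efficiency of delayed-acceptance random walk Metropolis algorithms. *Ann. Statist.* 49, 2972–2990.

Sun, H., Dai, H., Xia, W. and Ramamurthy, A. (2022). Path auxiliary proposal for MCMC in discrete space. In *International Conference on Learning Representations*.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44, 2497–2532.

Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Statist. Soc.* B 84, 1751–1784.
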